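# Lower bounds for univariate clustering with fractional powers of the distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen, Jaumard and Simeone showed that $N$ points of a line can be split into $M$ clusters with least sum of within-cluster distances in $O(N^5M^2)$ time, and in linear time if $M=2$. Let each distance be raised to a fixed rational power $p$ with $0<p<1$. We prove that the problem becomes W[1]-hard in $M$, and that the Exponential Time Hypothesis (ETH) excludes time $f(M)N^{o(M/\log M)}$. If the points carry multiplicities written in binary, it is NP-hard already for $M=2$. In that setting ETH excludes time subexponential in the number of distinct points and polynomial in the input length. Both results rest on examples whose optimal clusters interleave and share arbitrarily many moments.

*Keywords:* Clustering; Clique partitioning; Maximum cut; Lower bound

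## 1. Introduction

Let $x_1,\dots,x_n$ be distinct reals with positive weights $w_1,\dots,w_n$, and let $p>0$. The *cost* of a partition of these points into clusters $C_1,\dots,C_M$ is

$$F(C_1,\dots,C_M)=\sum_{c=1}^M\ \sum_{x_i,x_j\in C_c,\ i<j} w_iw_j|x_i-x_j|^p .$$

Its minimum is denoted by $F^*$. Empty clusters are allowed, although no optimal partition has one if $n\ge M$. Partitions which differ only in the numbering of their clusters are identified.

An integer weight is a *multiplicity*: it stands for that many entities at one point. Permitting these entities to go to different clusters does not change $F^*$. This is Proposition 4 of [7], whose proof applies to every $p$. The number of entities is $N=\sum w_i$. The problem *Univariate Clique Partitioning with exponent $p$*, or UCP($p$), asks whether $F^*\le Z$, given integer points, their multiplicities, $M$ and a rational $Z$.

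A partition is *nested* if there are no points $x<y<x'<y'$ with $x,x'$ in one cluster and $y,y'$ in another. The case $p=1$ is governed by a result of Boros and Hammer [1]; see also Boros and Hwang [2].

**Theorem 1** ([1]). *For $p=1$, optimal partitions are nested.*

Hansen, Jaumard and Simeone [7] derived from it an $O(N^5M^2)$ algorithm, and a linear one for $M=2$ and sorted points. They also observed that the problem may be posed with multiplicities. For $M=2$ this causes no difficulty, since there are only $O(n^2)$ nested bipartitions. Karpinski, Lingas and Sledneu [10] later gave a polynomial algorithm for two clusters in tree metrics.

For $0<p<1$ the dissimilarity $|x-y|^p$ is still a translation invariant metric on the line. It ranks pairs of points as the distance does, and optimal partitions still do not depend on the unit of measurement. Its doubling dimension is bounded, so the quasi-polynomial approximation scheme of Naderi, Rezapour and Salavatipour [12] applies. The hardness results for general metrics [3,6] do not cover it, and we know of no published hardness result that does. However, Theorem 1 is no longer available.

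**Example 2.** Let $p=1/2$ and $M=2$, and give the points $0,1,2,3$ multiplicities $4,7,3,1$. The unique optimum is $\{0,2\},\{1,3\}$, of cost $19\sqrt2$. The next best partition is $\{1\},\{0,2,3\}$, of cost $12\sqrt2+4\sqrt3+3$.

One could hope that a weaker property would still yield a polynomial algorithm, at least for $p$ near $1$. The purpose of this paper is to rule this out, under standard assumptions, for every fixed rational $p\in(0,1)$.

In Section 2 the weights are all $1$ and $M$ is part of the input. We show that UCP($p$) is W[1]-hard in $M$, so it has no polynomial algorithm unless FPT $=$ W[1]. Under ETH the exponent of $N$, which is at most $5$ when $p=1$, cannot be $o(M/\log M)$.

In Section 3 we take $M=2$ and multiplicities in binary. We show that UCP($p$) is NP-hard. Under ETH, moreover, it cannot be solved in time $2^{o(n)}$ times a polynomial in the input length, although there are only $2^{n-1}$ bipartitions. We refer to [4,8] for the complexity assumptions.

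From now on $p\in(0,1)$ is fixed and rational. We use the binomial series

$$(1-z)^p=\sum_{k\ge0}b_kz^k\quad(|z|\le1),\qquad b_0=1,\quad b_k<0\ \ (k\ge1),\quad \sum_{k\ge1}|b_k|=1 .$$

Its partial sums $B_K(z)=\sum_{k=0}^K b_kz^k$ satisfy

$$B_K(1)=\prod_{k=1}^K\Big(1-\frac pk\Big)\ge\frac{1-p}{K+1}. \tag{1}$$

A finite set of points with weights $\nu_i$, possibly signed, has *moments* $m_k(\nu)=\sum_i\nu_ix_i^k$ and *potential* $f_\nu(y)=\sum_i\nu_i|y-x_i|^p$. Thus the potential of a cluster is the cost of adding to it a unit weight at $y$. If $|y|>\max|x_i|$, we have the classical multipole expansion

$$f_\nu(y)=|y|^p\sum_{k\ge0}b_k\,m_k(\nu)\,y^{-k}. \tag{2}$$

For $p=1$ only two terms of (2) would remain, and $B_K(1)$ would vanish for $K\ge1$. Our constructions exploit these two differences.

## 2. An arbitrary number of clusters

We first build an optimal partition whose clusters look almost alike from a distance. Small changes of the weights then let us dictate which clusters are attractive at which places. This makes it possible to encode an arbitrary graph on the line.

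**Proposition 3.** *For all $M\ge2$ and $K\ge1$ there are points $0<x_1<\dots<x_{MK}$ with positive weights such that:*

(i) *the unique optimal partition into $M$ clusters is given by $C_c=\{x_c,x_{c+M},\dots,x_{c+(K-1)M}\}$, $c=1,\dots,M$;*

(ii) *for each $k<K$, all these clusters have the same moment of order $k$.*

**Proof.** For $K=1$ take $M$ points of weight $1$. Suppose an instance is given for $K$, and call its points *old*. Write $B=B_K$. This function decreases on $[0,\infty)$ from $1$ to $-\infty$, and

$$(1-z)^p-B(z)\ge-z^{K+1}\qquad(0\le z\le1). \tag{3}$$

By (1) we can choose $S>1$ with

$$B(S)<0,\qquad S^{-1}+MS^{p-K}<B(1). \tag{4}$$

The *new* points are $t_c=S^c$, $c=1,\dots,M$. Put $\lambda_c=t_c^{-K}$ and fix $\gamma$ with $\max(p,K-1)<\gamma<K$.

Multiply the old points by $\varepsilon$ and their weights by $\varepsilon^{-\gamma}$. All estimates below are for $\varepsilon\to0$. Let $\xi_1,\dots,\xi_K$ be the scaled points of $C_c$, and let $\xi_0=t_c$. The divided-difference weights
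$$\delta_i=\prod_{j\ne i}(\xi_i-\xi_j)^{-1}\qquad(0\le i\le K)$$
have moment $0$ in orders below $K$ and moment $1$ in order $K$. Add to the scaled cluster the multiple of $\delta$ which makes its $K$th moment equal to $1$. That moment was $O(\varepsilon^{K-\gamma})$, so the multiplier is $1+o(1)$.

The point $t_c$ thus receives weight $\lambda_c+o(1)$. The old weights change by $O(\varepsilon^{1-K})=o(\varepsilon^{-\gamma})$ and remain positive. The enlarged clusters have equal moments of orders $0,\dots,K$. It remains to show that they form the unique optimum for small $\varepsilon$.

For any partition, the cost of pairs of old points is $\varepsilon^{p-2\gamma}(F_0+o(1))$, where $F_0$ is its cost in the given instance. All other pairs cost $O(\varepsilon^{-\gamma})$. As $\gamma>p$, every optimum divides the old points as before.

By (2) and the equality of moments, the old points of cluster $c$ have at $t_i$ the potential
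$$A_i(\varepsilon)-\lambda_ct_i^pB(t_c/t_i)+o(1),$$
where $A_i(\varepsilon)$ does not depend on $c$. Here the terms of order above $K$ contribute $O(\varepsilon^{K+1-\gamma})$. Suppose each $t_i$ is put in cluster $\kappa(i)$. Up to $o(1)$ and a term independent of $\kappa$, the cost is $\sum_i g_i$, where

$$g_i=\lambda_i\Big(-\lambda_{\kappa(i)}t_i^pB(t_{\kappa(i)}/t_i)+\sum_{j<i,\ \kappa(j)=\kappa(i)}\lambda_j(t_i-t_j)^p\Big).$$

It suffices to prove that the identity is the only $\kappa$ minimizing this sum.

For another $\kappa$, let $i$ be the first index with $\kappa(i)\ne i$, and put $U=\lambda_i^2t_i^p$. The terms before $g_i$ are the same as for the identity. For the identity all terms are negative, so those from $g_i$ onwards add up to at most $-UB(1)$. For $\kappa$, take $j\ge i$ and $c=\kappa(j)$.

* If $c<i$, then $t_c$ is in cluster $c$. By (3), $g_j\ge-\lambda_j\lambda_ct_j^p(t_c/t_j)^{K+1}\ge-\lambda_j^2t_j^p/S$.
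* If $j=i$ and $c>i$, then $g_i\ge0$, as $B(S)<0$.
* If $j>i$ and $c\ge i$, then $g_j\ge-\lambda_i\lambda_jt_j^p$, as $B\le1$.

Hence $g_i\ge-U/S$, and $g_j\ge-US^{p-K}$ for all $j>i$. By (4), $\kappa$ is strictly worse than the identity. □

In particular, every ordered pattern of at most $M$ clusters occurs within some unique optimum. So no condition forbidding such a pattern can take the place of nestedness.

**Proposition 4.** *Let $M\ge2$, let $y_1,\dots,y_m$ be distinct positive integers, and let $\alpha_{ci},\beta_{ci}$ be rationals, for $c\le M$ and $i\le m$. There is a set of positively weighted points in $(0,1/2)$ with a unique optimal partition into $M$ clusters, whose potentials satisfy*

$$f_c(y_i)=A_i+\alpha_{ci},\qquad f_c'(y_i)=A_i'+\beta_{ci}, \tag{5}$$

*with $A_i,A_i'$ independent of $c$. Such a set, with algebraic points and weights, can be computed from the data.*

**Proof.** Let $\nu_1,\dots,\nu_M$ be the weighted clusters of Proposition 3 for $K=2m$. For signed weights $\nu$ on their points, multiply the points by $\varepsilon$, and let $\Phi(\nu)\in\mathbb R^K$ list the values and derivatives of the resulting potential at $y_1,\dots,y_m$. By (2),

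$$\Phi(\nu)=\sum_{k<K}\varepsilon^km_k(\nu)v_k+O(\varepsilon^K\|\nu\|),$$

where $v_k$ lists the values and derivatives of $b_ky^{p-k}$. A nontrivial combination of these $K$ functions is $y^p$ times a nonzero polynomial in $1/y$ of degree below $2m$. It cannot have $m$ double zeros. So $v_0,\dots,v_{K-1}$ form a basis.

Signed weights $\eta$ on the $K$ points of one cluster are determined by the vector $u=(\varepsilon^km_k(\eta))_{k<K}$, and $\|\eta\|=O(\varepsilon^{1-K}\|u\|)$. The linear map $u\mapsto\Phi(\eta)$ therefore differs by $O(\varepsilon)$ from a fixed invertible map. Also $\Phi(\nu_c)-\Phi(\nu_1)=O(\varepsilon^K)$. Hence the equation
$$\Phi(\nu_c+\eta_c)=\Phi(\nu_1)+\varepsilon^K(\alpha_{ci},\beta_{ci})_{i\le m}$$
has a solution $\eta_c$ on the points of cluster $c$ with $\|\eta_c\|=O(\varepsilon)$.

For small $\varepsilon$ this change keeps the weights positive and preserves the unique optimum, as does the scaling of the points. Multiplying all weights by $\varepsilon^{-K}$ gives (5).

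Since $p$ is rational, the requirements on the $MK$ points and weights form a first-order formula over the reals with rational coefficients. It is satisfiable, so it has an algebraic solution. One can be found by enumeration and Tarski's decision procedure [13]. □

We call such a set a *frame*. We shall reduce from binary constraint satisfaction. An instance consists of a simple graph $G$ with $h$ edges and no isolated vertex, an integer $q$, and a relation $R_e\subseteq\{1,\dots,q\}^2$ for each edge $e=uv$. One asks for values $\chi(v)\in\{1,\dots,q\}$ with $(\chi(u),\chi(v))\in R_e$ for all edges. This problem contains Clique and is W[1]-hard in $h$. Marx [11] proved, in the language of partitioned subgraph isomorphism, that under ETH it cannot be solved in time $f(h)q^{o(h/\log h)}$ for any function $f$.

Values will be coded by a Sidon set, a standard device (cf. [5]). Number the pairs (vertex, value) from $1$ to $J$ and give the $j$th pair the code $j+(2J+1)j^2$. The sum of the $i$th and $j$th codes determines $i+j$ and $i^2+j^2$, hence $\{i,j\}$. Write $a(v,x)$ for the code of $(v,x)$, and let $D$ be twice the largest code.

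There are two clusters $C_v,C_v'$ for each vertex and two clusters $C_e,C_e'$ for each edge, so $2h\le M\le6h$. There is a *site* on the line for each vertex $v$, each edge $e$ and each incidence $ve$. Write $y_i$ for the position of site $i$, and $d_{ij}=|y_i-y_j|^p$. If $e=uv$ is the $j$th edge, the sites $ue,e,ve$ are at $3j-2,\,3j-1,\,3j$. The vertex sites are at distinct integers so large that $d_{v,ve}\ge6h^2+1$ for all incidences. Each site has the following data.

| Site $i$ | First cluster | Second cluster | Weight $\omega_i$ | List $L_i$ |
|---|---|---|---|---|
| $v$ | $C_v'$ | $C_v$ | $1$ | $\{a(v,x):1\le x\le q\}$ |
| $ve$ | $C_v$ | $C_e$ | $1$ | $\{0,\dots,D\}$ |
| $e=uv$ | $C_e$ | $C_e'$ | $2^p$ | $\{a(u,x)+a(v,x'):(x,x')\in R_e\}$ |

Imagine $D$ *packets* of weight $\omega_i$ at each site $i$. Let $t_i$ of them join its first cluster and the rest its second. The cost $P(t)$ of pairs of packets is the sum of the following expressions over all vertices $v$ and all edges $e=uv$, respectively:

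$$(D-t_v)\sum_{e\ni v}d_{v,ve}t_{ve}+\sum_{e,e'\ni v,\ e<e'}d_{ve,ve'}t_{ve}t_{ve'},$$

$$2^p\big[(D-t_{ue})(D-t_{ve})+t_e(D-t_{ue})+t_e(D-t_{ve})\big].$$

The mixed terms of $P$ are those of $Q=\sum_vQ_v+\sum_eQ_e$, where

$$Q_v=\frac12\sum_{e\ni v}d_{v,ve}(t_{ve}-t_v)^2-\frac12\sum_{e,e'\ni v,\ e<e'}d_{ve,ve'}(t_{ve}-t_{ve'})^2,$$

$$Q_e=2^{p-1}(t_{ue}+t_{ve}-t_e)^2 .$$

We have $\sum_{e'\ni v}d_{ve,ve'}\le3h^2$ and $(t_{ve}-t_{ve'})^2\le2(t_{ve}-t_v)^2+2(t_{ve'}-t_v)^2$. Therefore $Q_v\ge\frac12\sum_{e\ni v}(t_{ve}-t_v)^2$. The coefficient $\rho_i$ of $t_i^2$ in $Q$ is at least $1/2$, and for suitable $\sigma_i$,

$$P(t)+\sum_i(\rho_it_i^2+\sigma_it_i)=P(0)+Q(t). \tag{6}$$

Let $\pi_i(t)$ be $0$ for $t\in L_i$ and $1/4$ otherwise, and put
$$\Gamma=\min\Big\{Q(t)+\sum_i\pi_i(t_i):\ t_i\in\{0,\dots,D\}\text{ for all } i\Big\}.$$
The expression in braces vanishes when $t_{ve}=t_v$, $t_e=t_{ue}+t_{ve}$ and $t_i\in L_i$ hold throughout. Otherwise it is at least $1/4$. By the choice of codes,

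$$\Gamma=0\ \text{ if the constraints are satisfiable},\qquad \Gamma\ge1/4\ \text{ if not}. \tag{7}$$

We must still supply the terms $\psi_i(t)=\rho_it^2+\sigma_it+\pi_i(t)$. Their second differences are at least $1/2$, so the increments
$$u_{ij}=\psi_i(j)-\psi_i(j-1)\qquad(1\le j\le D)$$
increase strictly with $j$. We obtain these increments by displacing the packets slightly in the potential of a heavy frame.

**Construction A**

(a) *Input.* The graph $G$, the relations $R_e$, and a large number $W$.

(b) *Frame.* Set $\alpha_{ci}=0$ if $c$ is one of the two clusters of site $i$, and $\alpha_{ci}=1$ otherwise. Set $\beta_{ci}=1$ if $c$ is its first cluster, and $\beta_{ci}=0$ otherwise. Take the frame of Proposition 4 and multiply its weights by $W$.

(c) *Packets.* For each site $i$ and $j=1,\dots,D$, put a point of weight $\omega_i$ at $y_i+u_{ij}/(\omega_iW)$.

**Theorem 5.** *For every rational $p\in(0,1)$, UCP($p$) is W[1]-hard with parameter $M$. Under ETH it cannot be solved in time $f(M)N^{o(M/\log M)}$ for any function $f$. Both statements hold for unit weights at distinct positive integers bounded by a polynomial in $N$.*

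**Proof.** Before multiplication by $W$, the frame depends on $G$ alone. In this proof the implied constants are computable functions of $G$, independent of $q$, the relations and $W$. Thus $D=O(q^3)$, $\sigma_i=O(D)$ and $u_{ij}=O(D)$. Take $W=CD^{\lceil1+2/p\rceil}$, where $C$ is a sufficiently large constant of this kind.

Dividing the frame in a nonoptimal way loses at least a positive constant times $W^2$. All pairs involving a packet cost $O(WD)$ together. So every optimum divides the frame as in Proposition 4, and this gives names to its clusters.

By (5) and Taylor's formula, the cost between packet $(i,j)$ and the frame points of cluster $c$ is

$$\omega_iW(A_i+\alpha_{ci})+(A_i'+\beta_{ci})u_{ij}+O(D^2/W). \tag{8}$$

The cost between one packet and all other packets is $O(D)$. Moving a packet from any other cluster to one of the two clusters of its site thus saves at least $W-O(D)>0$. So in an optimum every packet is in one of these two clusters.

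Among such partitions, discard the error terms of (8), and compute the cost of pairs of packets as if they lay at their sites. Since $\big||x|^p-|y|^p\big|\le|x-y|^p$, the total error is
$$O\big(D^3/W+D^2(D/W)^p\big),$$
which is at most $1/32$ for large $C$.

Packet $(i,j)$ now pays $u_{ij}$ more to the frame in its first cluster than in its second. For given $t_i$ it is therefore best to send packets $1,\dots,t_i$ to the first cluster, at a total extra cost of $\psi_i(t_i)-\psi_i(0)$. By (6),

$$|F^*-Z_0-\Gamma|\le1/32. \tag{9}$$

Here $Z_0$ is the optimal cost of the scaled frame, plus $\sum_{i,j}(\omega_iWA_i+A_i'u_{ij})+P(0)-\sum_i\psi_i(0)$.

It remains to pass to unit weights. The total weight is $O(W)$ and the coordinates are $O(1)$. Take an integer $H=\lceil C'W\rceil$, with $C'$ another large constant, and put $H'=H^{\lceil3+2/p\rceil}$. Round the weights up to multiples of $1/H$, which changes every cost by $O(W/H)$. Split each point into entities of weight $1/H$, which leaves the optimal value unchanged. Move these $N=O(WH)$ entities to distinct positive multiples of $1/H'$, each by at most $N/H'$. This changes every cost by $O(W^2(N/H')^p)=O(H^{-p})$. For large $C'$ the changes total at most $1/32$.

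Multiply the weights by $H$ and the coordinates by $H'$. By (7) and (9), the new optimum divided by $H^2(H')^p$ is at most $Z_0+1/16$ if the constraints are satisfiable, and at least $Z_0+3/16$ otherwise. A rational threshold separating these cases is found by numerical approximation.

Since $N\ge H$, the coordinates are at most $N^{\lceil3+2/p\rceil+1}$ for large $C'$. Both $N$ and the running time are at most $g(h)q^{c}$, where $g$ is computable and $c$ depends only on $p$. As $2h\le M\le6h$, both statements follow from the corresponding ones for constraint satisfaction. □

## 3. Two clusters

Describe a bipartition by signed weights $v_i=\pm w_i$, the sign indicating the cluster, and define its *energy* by
$$E(v)=\sum_{i<j}v_iv_j|x_i-x_j|^p .$$
Then $F=(T+E)/2$, where $T$ is the cost of putting all points in one cluster. So we may minimize $E$.

We need a version of Proposition 3 with explicit numbers of polynomial length. For $K\ge2$, let $R$ be the least integer with
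$$R^{1-p}\ge\frac{40K}{1-p},\qquad R^p\ge4 .$$
Put $y_l=R^l$ for $l=0,\dots,K$, and define signed weights $\Delta_l=(-1)^lw_l$ at these points by

$$\sum_{l=0}^K\Delta_lz^l=\prod_{k=0}^{K-1}(1-R^{-k}z). \tag{10}$$

**Proposition 6.** *These weights have the following properties.*

(i) *$m_k(\Delta)=0$ for $0\le k<K$.*

(ii) *If $|v_l|=w_l$ for all $l$ and $v\ne\pm\Delta$, then $E(v)\ge E(\Delta)+g$, where $g=(1-p)w_K^2/K$.*

(iii) *$f_\Delta(2)\le-1$ and $f_\Delta(R-1)\ge1$.*

**Proof.** For (i), put $z=R^k$ in (10).

The Gaussian binomial theorem gives

$$\frac{w_{l+1}}{w_l}=R^{-l}\,\frac{1-R^{l-K}}{1-R^{-l-1}}\in\big[\tfrac12R^{-l},\,2R^{-l}\big]\qquad(0\le l<K). \tag{11}$$

Hence, for $j\ge1$,

$$\sum_{l\ge j}w_l\le2w_j,\qquad \sum_{l>j}w_ly_l^p\le4R^{p-1}w_jy_j^p. \tag{12}$$

For (ii), we may assume $v_0=\Delta_0$. Let $j\ge1$ be the first index with $v_j=-\Delta_j$. Let $S_k$ and $f$ be the moments and potential of the weights $\Delta_0,\dots,\Delta_{j-1}$.

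If $k<j$, then $S_k=-\sum_{l\ge j}\Delta_ly_l^k$ by (i). By (11) this is an alternating sum in which each term is at most $2/R$ times the previous one in absolute value. If $k\ge j$, the numbers $w_ly_l^k$, $0\le l\le j$, increase by a factor of at least $R/2$ at each step. Consequently
$$|S_k+\Delta_jy_j^k|\le\frac2Rw_jy_j^k\quad(k<j),\qquad |S_k|\le\frac2Rw_jy_j^k\quad(k\ge j),$$
and $|S_k|\le w_jy_j^k$ in both cases. By (2),

$$\big|f(y_j)+B_{j-1}(1)\Delta_jy_j^p\big|\le\frac4Rw_jy_j^p,\qquad |f(y)|\le2w_jy^p\quad(y\ge y_j). \tag{13}$$

Pairs with both indices below $j$ contribute equally to $E(v)$ and $E(\Delta)$. Pairs with larger index $j$ contribute $-2\Delta_jf(y_j)$ to the difference. By (12) and (13), pairs with larger index above $j$ contribute to either energy at most
$$4w_j\sum_{l>j}w_ly_l^p\le16R^{p-1}w_j^2y_j^p$$
in absolute value. Using (1) and the choice of $R$, we get
$$E(v)-E(\Delta)\ge w_j^2y_j^p\big(2B_{j-1}(1)-8/R-32R^{p-1}\big)\ge w_K^2\,\frac{1-p}{K}.$$

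For (iii), note that $w_0=1$, $1\le w_1\le2$ and $R\ge R^{1-p}\ge80$. By (12), the points $y_2,\dots,y_K$ contribute at most $R^p/10$ in absolute value to the potential on $[2,R-1]$. So both $-f_\Delta(2)$ and $f_\Delta(R-1)$ are at least
$$(R-2)^p-2-R^p/10\ge0.8R^p-2\ge1.\qquad\square$$

We reduce from Partition [9]. Given positive integers $a_1,\dots,a_h$, of total binary length $L$, one asks for signs $s_i$ with $\sum s_ia_i=0$.

Each $a_i$ is represented by a slightly perturbed copy of $\Delta$, called a *block*. By (ii), a block has only two good states, which will be the two values of $s_i$. The blocks surround the origin at rapidly increasing scales. By (i), an inner block can be made to act on the outer ones like a single weight at the origin, proportional to $a_i$. By (iii), an outer block can be shifted so that its potential at the origin is nearly proportional to $a_j$. Their interaction is then nearly proportional to $s_is_ja_ia_j$.

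**Construction B**

(a) *Input.* The integers $a_1,\dots,a_h$, an integer $K\ge2$, and a large power of two $\Lambda$ such that $\Lambda^p$ is an integer.

(b) *Scales.* Set $e_h=0$ and
$$e_i=\Big\lceil\frac{Ke_{i+1}+2h+4}{K-1}\Big\rceil\qquad(i=h-1,\dots,1).$$
Put $\ell_i=\Lambda^{-e_i}$.

(c) *Shifts.* For each $i$, find a rational $z_i\in[2,R-1]$ with
$$|f_\Delta(z_i)-a_i\Lambda^{i-h-1}|\le\Lambda^{i-h-2}.$$
Let $\eta_{il}=\prod_{m\ne l}(z_i-y_m)/(y_l-y_m)$ be the Lagrange interpolation coefficients at $z_i$.

(d) *Blocks.* Block $i$ has the points $x_{il}=\ell_i(y_l-z_i)$, $l=0,\dots,K$, with weights $|\mu_{il}|$, where
$$\mu_{il}=\Lambda^{-i}\ell_i^{-p}\Delta_l+a_i\Lambda^{-h-2}\eta_{il}.$$

**Proposition 7.** *Given an instance of Partition and $K\ge2$, one can compute an equivalent instance of UCP($p$) with $M=2$, $n=h(K+1)$ and binary multiplicities. The time needed is bounded by a fixed polynomial in $K$, $L$ and $\exp(h/(K-1))$.*

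**Proof.** In this proof $O(\cdot)$ hides factors which are independent of $\Lambda$ and at most $2^{\mathrm{poly}(K,L)}$, the polynomial depending only on $p$. In this sense $h$, $a_i$, $R^{K^2}$, $w_l$, $1/w_l$, $1/g$ and $\eta_{il}$ are all $O(1)$. Every requirement below that $\Lambda$ be large can therefore be met with $\log\Lambda$ polynomial in $K$ and $L$.

Step (c) is possible by Proposition 6(iii) once $\Lambda>\max a_i$. We have $\ell_i\le|x_{il}|\le R^K\ell_i$ and $\ell_{i+1}\ge\Lambda\ell_i$. So, for large $\Lambda$, each block is nearer to the origin than every later one. Since $\ell_i\le1$,

$$\mu_{il}=\Lambda^{-i}\ell_i^{-p}\big(\Delta_l+O(\Lambda^{-2})\big),\qquad \sum_l|\mu_{il}|\,|x_{il}|^p=O(\Lambda^{-i}). \tag{14}$$

In particular $\mu_{il}$ has the sign of $\Delta_l$.

Let $f_i$ be the potential of block $i$ with signed weights $\mu_i$. Step (c) gives

$$f_i(0)=\Lambda^{-i}f_\Delta(z_i)+O(\Lambda^{-h-2})=\Lambda^{-h-1}\big(a_i+O(\Lambda^{-1})\big). \tag{15}$$

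By Proposition 6(i) and Lagrange's formula, $m_0(\mu_i)=a_i\Lambda^{-h-2}$ and $m_k(\mu_i)=0$ for $1\le k<K$. For $j>i$, step (b) gives
$$\ell_i^{-p}(\ell_i/\ell_j)^K\le\Lambda^{-(K-1)e_i+Ke_{i+1}}\le\Lambda^{-2h-4}.$$
It follows from (2) that, at every point $x$ of a later block,

$$f_i(x)=|x|^p\big(a_i\Lambda^{-h-2}+O(\Lambda^{-2h-4})\big). \tag{16}$$

We claim that in an optimum each block $j$ carries the signed weights $\mu_j$ or $-\mu_j$. If not, take the first block $j$ which fails and give it the signs of $\mu_j$. Put $U=\Lambda^{-2j}\ell_j^{-p}\ge\Lambda^{-2j}$. Three kinds of pairs are affected.

* The energy within block $j$ falls by at least $U(g-O(\Lambda^{-2}))$, by (14) and Proposition 6(ii).
* Each earlier block $i$ carries $\pm\mu_i$. By (14) and (16), its interaction with block $j$ is $O(\Lambda^{-h-2-j})=O(U\Lambda^{-2})$, both before and after the change.
* A point $x$ of a later block $m$ is within $2|x|$ of every point of block $j$. By (14), whatever their signs, the interaction of these blocks is $O(\Lambda^{-j}\ell_j^{-p}\Lambda^{-m})=O(U\Lambda^{-1})$.

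For large $\Lambda$ the energy strictly decreases, which proves the claim.

Now let block $i$ carry $s_i\mu_i$, with $s_i=\pm1$, and put $\theta=\Lambda^{-2h-3}$. By (14)–(16), the interaction of blocks $i<j$ is
$$s_is_j\sum_l\mu_{jl}f_i(x_{jl})=\theta\big(s_is_ja_ia_j+O(\Lambda^{-1})\big).$$
Therefore

$$F=Z_0+\frac\theta4\Big[\Big(\sum_is_ia_i\Big)^2+O(\Lambda^{-1})\Big],\qquad Z_0=\frac12\Big(T+\sum_iE(\mu_i)\Big)-\frac\theta4\sum_ia_i^2 .$$

Take $\Lambda$ so large that the error in brackets is at most $1/4$. Then $F^*\le Z_0+\theta/16$ if the Partition instance has a solution, and $F^*\ge Z_0+3\theta/16$ otherwise.

We turn to the running time. On $[2,R-1]$ the function $f_\Delta$ has Lipschitz constant at most $\sum w_l$. Step (c) can thus be done by bisection in polynomially many steps. At each midpoint, an evaluation to within a third of the tolerance either certifies the required inequality or shows which half to keep.

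Step (b) gives $e_1\le h(2h+5)\exp(h/(K-1))$. All points and weights are therefore rationals whose length obeys the stated bound. Clearing denominators multiplies all costs by a common factor. Finally, the scaled value of $Z_0$ is a sum of polynomially many rational multiples of $p$th powers of integers. Approximating it gives a rational threshold between the two cases within the same time bound. □

**Theorem 8.** *For every rational $p\in(0,1)$, UCP($p$) with $M=2$ and multiplicities in binary is NP-hard. Under ETH it cannot be solved in time $2^{o(n)}I^{O(1)}$, where $n$ is the number of distinct points and $I$ is the input length.*

**Proof.** With $K=h+1$, Proposition 7 is a polynomial reduction from Partition.

The usual reduction from 3-SAT to Partition produces a number of integers linear in the number of variables and clauses. By the sparsification lemma [8], ETH thus gives a $\delta>0$ such that Partition cannot be solved in time $2^{\delta h}L^{O(1)}$.

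Suppose UCP($p$) had an algorithm as in the statement. For each fixed $K$, Proposition 7 would solve Partition in time
$$2^{o(h)}\exp\big(ch/(K-1)\big)L^{O(1)},$$
with $c$ independent of $K$. Taking $K$ large gives a contradiction. □

Theorem 8 holds for every fixed $M\ge2$. Indeed, add $M-2$ new integer points, each with multiplicity larger than $T$. A cluster containing one of them and any other point costs more than $T$. So each of them is alone in an optimum, and two clusters remain for the original points.

The restrictions in the two theorems should be kept in mind. Theorem 8 uses multiplicities of exponential size and says nothing about unit weights. Theorem 5 concerns unit weights but does not assert NP-hardness, since we bound the weight of the frame only by a computable function of $M$. Neither theorem bears on the best exponent of $N$ for $p=1$.
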